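# v-Lloyd: noisy centers and the running time of $k$-means++

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means++ algorithm has two stages, a random seeding and Lloyd's iterations, and its guarantees come from the first. We ask what random centers can do for the running time of the second. Randomness in the seeds gives no polynomial bound. On some *planar* datasets of size polynomial in $k$, Lloyd's algorithm started from $k$-means++, or from its noisy generalisation $k$-variates++, makes $2^{\Omega(k/\log k)}$ iterations with probability $1-O(1/k)$.

We then introduce v-Lloyd, which keeps adding a little noise to the centroids during the iterations and re-seeds centers that become empty or nearly coincide. Started from $k$-means++ on *any* $m$ points of $\mathbb R^d$, it reaches an *exact* fixed point of Lloyd's algorithm in $O(dm^3\log\log k)$ expected iterations, and it keeps the approximation guarantee of the seeding. The data are never perturbed. A deterministic version finds such a fixed point in strongly polynomial time. Unless PLS = FP, this refutes, for unweighted data, the conjecture of Roughgarden and Wang that the problem is PLS-complete.

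## 1 Introduction

The seeding of Arthur and Vassilvitskii (2007) picks $k$ centers whose expected potential is within a factor $8(2+\ln k)$ of the global optimum, and this ratio has since been studied closely (Makarychev et al., 2020; Reddy, 2026). The seeds are seldom the final answer. They are handed to Lloyd's algorithm, which iterates until every center is the mean of its cluster and every point is assigned to its nearest center.

Less is known about this second stage. From adversarial seeds it can take exponentially many iterations, even in the plane (Arthur and Vassilvitskii, 2006; Vattani, 2011). The known polynomial bounds for general $k$ and $d$ either add random noise to the data (Arthur et al., 2011), or concern variants of the algorithm and grow with the ratio of the largest to the smallest distance (Har-Peled and Sadri, 2005). Roughgarden and Wang (2016) proved that predicting the outcome of Lloyd's algorithm is PSPACE-complete. They conjectured that finding *any* of its local optima is PLS-complete.

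Nock et al. (2016) put noise in a different place. Their algorithm, $k$-variates++, leaves the data alone and draws each *center* from a local density, at the price of a bias and a variance term in the potential. They name smoothed analysis as a likely application. This raises the question we study: can noise on the centers replace noise on the data?

**Our contribution** — It can, if the noise is kept on after the seeding. We establish this in three steps.

First, we describe v-Lloyd (for *variates*). It differs from Lloyd's algorithm in two ways: (i) centroids are replaced by samples from narrow local densities, and (ii) empty or nearly duplicated centers are re-seeded. With Gaussian densities, on every dataset,
$$\text{expected\_iterations(v-Lloyd)}\;\le\;8\pi\,d\,m^3\cdot\ln(\text{approximation\_ratio(seeding)}).$$
The output is an exact fixed point of the noise-free algorithm. The reason for the bound is that the variance term is quadratic in the size of the noise, while away from a fixed point the noise also *lowers* the expected potential by a linear term.

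Second, we show that noisy seeding alone does not suffice. Any non-degenerate planar run of Lloyd's algorithm can be embedded in a planar dataset on which $k$-means++ and $k$-variates++ reproduce it with high probability. The complete $k$-means++ algorithm therefore has superpolynomial expected running time.

Third, we replace the noise by single-point moves and obtain a deterministic, strongly polynomial algorithm.

Section 2 introduces v-Lloyd. Section 3 gives the lower bound, and Section 4 the deterministic algorithm. Section 5 discusses another distortion and open questions. All proofs are in the Appendix.

## 2 v-Lloyd

> **Algorithm 1: v-Lloyd**
>
> **Input:** data $\mathcal A\subset\mathbb R^d$ with $|\mathcal A|=m$, integer $k$, clustering $\mathcal P_0$, $\kappa$-isotropic noise $\xi$.
>
> Step 1: $\mathcal P\leftarrow\mathcal P_0$.
>
> Step 2: **while** $\mathcal P$ is not stable:
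>
> - 2.1: let $\mathcal C$ be the list of centroids of $\mathcal P$, $\;\delta\leftarrow\sqrt{\phi(\mathcal P)}/m$, $\;\sigma\leftarrow\kappa\delta/(4m)$;
> - 2.2: **if** $|\mathcal C|=k$ and two centroids are within distance $\delta$, take one such pair and remove the centroid of the smaller cluster;
> - 2.3: **if** $|\mathcal C|<k$, complete $\mathcal C$ to $k$ centers by $D^2$-sampling; **else** replace each $c\in\mathcal C$ by $c+\sigma\xi_c$, where the $\xi_c$ are independent copies of $\xi$;
> - 2.4: $\mathcal P\leftarrow\mathrm{Vor}(\mathcal C)$.
>
> **Output:** $\mathcal P$.

The data $\mathcal A$ is a list of $m$ points, where repeated points are allowed and are counted in $m$. For centers $\mathcal C$, let
$$D(a)=\min_{c\in\mathcal C}\|a-c\|^2,\qquad \phi(\mathcal A;\mathcal C)=\sum_{a\in\mathcal A}D(a).$$
Let $\phi_{\rm opt}$ be the least potential of $k$ centers. We assume that $\mathcal A$ has more than $k$ distinct points, so that $\phi_{\rm opt}>0$; otherwise there is nothing to solve. One step of *$D^2$-sampling* adds to $\mathcal C$ a point $a$ drawn with probability proportional to $D(a)$.

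A *clustering* $\mathcal P$ is a partition of $\mathcal A$ into at most $k$ non-empty clusters. Writing $c(P)$ for the centroid of $P$, its potential is $\phi(\mathcal P)=\sum_{P\in\mathcal P}\sum_{a\in P}\|a-c(P)\|^2$. The clustering $\mathrm{Vor}(\mathcal C)$ assigns each point to its nearest center, breaks ties by a fixed order on the centers, and discards empty cells. The identity
$$\sum_{a\in P}\|a-x\|^2=\sum_{a\in P}\|a-c(P)\|^2+|P|\cdot\|x-c(P)\|^2\tag{1}$$
gives $\phi_{\rm opt}\le\phi(\mathrm{Vor}(\mathcal C))\le\phi(\mathcal A;\mathcal C)$. Lloyd's algorithm alternates between computing $\mathrm{Vor}(\mathcal C)$ and replacing $\mathcal C$ by its centroids, until nothing changes.

**Definition 1.** A clustering is *stable* if it has exactly $k$ clusters and every point is strictly closer to its own centroid than to any other centroid.

A stable clustering is a fixed point of Lloyd's algorithm under every tie-breaking rule. By (1), its centroids are a strict local minimum of $\mathcal C\mapsto\phi(\mathcal A;\mathcal C)$.

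If a clustering $P_1,\dots,P_k$ with centroids $c_1,\dots,c_k$ is not stable, it has a *witness*. This is a triple $(a,i,j)$ with $a\in P_i$, $j\ne i$ and $\|a-c_j\|\le\|a-c_i\|$. By the triangle inequality, every witness satisfies
$$\|a-c_i\|\ge\|c_i-c_j\|/2.\tag{2}$$

**Definition 2.** A random vector $\xi$ is *$\kappa$-isotropic*, for $\kappa>0$, if $\xi$ and $-\xi$ have the same law, $\mathbb E\|\xi\|^2=1$, and $\mathbb E|\langle u,\xi\rangle|\ge\kappa$ for every unit vector $u$.

Necessarily $\kappa\le1$. The Gaussian $\mathcal N(0,I/d)$ has $\kappa^2=2/(\pi d)$.

**Theorem 3.** *Take any dataset, any $\kappa$-isotropic noise, and any random initial clustering with $\mathbb E[\phi(\mathcal P_0)]\le\alpha\,\phi_{\rm opt}$. Then v-Lloyd stops almost surely, and its output is a stable clustering with expected potential at most $\alpha\,\phi_{\rm opt}$. Its number of iterations $T$ satisfies, for every integer $t\ge0$,*
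$$\mathbb E[T]\le\frac{16m^3}{\kappa^2}\,\ln\alpha,\qquad \Pr[T\ge t]\le\alpha\exp\Big(-\frac{\kappa^2t}{16m^3}\Big).$$

(Proof in Appendix A.1.) We make four remarks. First, $k$-means++ gives $\alpha=8(2+\ln k)$ (Arthur and Vassilvitskii, 2007), so Gaussian noise gives $O(dm^3\log\log k)$ expected iterations. Second, an iteration costs $O(mkd)$ operations, as in Lloyd's algorithm. Third, the bound does not depend on the coordinates of the points. Fourth, steps that do not increase the potential, such as plain Lloyd iterations, may be inserted between iterations without affecting the bound.

Both modifications are old as heuristics. Noise on the centers is the stochastic relaxation of Zeger et al. (1992). Merging close centers goes back to ISODATA (Ball and Hall, 1965), and Lattanzi and Sohler (2019) relocate centers by $D^2$-sampling to improve the approximation ratio. The guarantee of exact termination rests on the following inequality.

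**Lemma 4.** *Let $\mathcal P$ have $k$ clusters and a witness $(a,i,j)$. Let $\tilde{\mathcal C}$ be obtained by adding independent copies of $\sigma\xi$ to its centroids, where $\xi$ is $\kappa$-isotropic and $\sigma\ge0$. Then*
$$\mathbb E[\phi(\mathcal A;\tilde{\mathcal C})]\le\phi(\mathcal P)+m\sigma^2-\kappa\sigma\|a-c_i\|.$$

(Proof in Appendix A.1.) The term $m\sigma^2$ is the counterpart of the variance term of Nock et al. (2016). The last term outweighs it when $\sigma$ is small. Step 2.2 ensures, through (2), that a polynomially small $\sigma$ is small enough.

One might suspect that Step 2.2 does all the work. The next lemma shows that the noise is needed.

**Lemma 5.** *Set $\sigma=0$ in Algorithm 1. For infinitely many $m$, there are a dataset of $m$ points and an initial clustering with $\phi(\mathcal P_0)\le4\phi_{\rm opt}$ from which the algorithm makes $2^{\Omega(\sqrt m)}$ iterations.*

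(Proof in Appendix A.2.)

## 3 Reduction to $k$-means++ and $k$-variates++

| | Ref. | Property | Earlier work | This paper |
|---|---|---|---|---|
| (1) | Arthur et al. (2011) | What is perturbed | the data | the centers |
| (2) | Arthur et al. (2011) | Expected iterations | $\mathrm{poly}(m,k,d,1/s)$, Lloyd | $O(dm^3\log\log k)$, v-Lloyd |
| (I) | Arthur and Vassilvitskii (2006) | Random seeds in the lower bound | uniform, high dimension | $k$-means++, plane |
| (i) | Vattani (2011) | Seeds in the planar lower bound | adversarial | $k$-means++, $k$-variates++ |
| (ii) | Vattani (2011) | Iterations | $2^{\Omega(m)}$ | $2^{\Omega(k/\log k)}$, $m=O(k^{11})$ |
| (a) | Har-Peled and Sadri (2005) | Steps of a single-point variant | $O(km^2\Delta^2)$ | $O(m^3\log m)$ |
| (A) | Roughgarden and Wang (2016) | Finding a fixed point | conjectured PLS-complete | strongly polynomial |

*Table 1: Comparison with earlier work. Here $s$ is the standard deviation of the noise added to data in the unit cube, and $\Delta$ is the ratio of the largest to the smallest distance between data points.*

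We consider $k$-variates++ with identity probe functions. It is given a density $p_a$ for every point $a$. In each of $k$ rounds it draws a *reference point* $a$, uniformly in the first round and with probability proportional to $D(a)$ afterwards. It then adds a seed drawn from $p_a$. Dirac densities give $k$-means++.

Call a run of Lloyd's algorithm *non-degenerate* if no point ever has two nearest centers and no cluster is ever empty. We use one published result about such runs.

**Fact** (Vattani, 2011). *For infinitely many $n$, there are a list of $n$ points in the plane and at most $n$ initial centers from which Lloyd's algorithm has a non-degenerate run of $2^{\Omega(n)}$ iterations.*

This run needs centers at exponentially different scales. $D^2$-sampling is very unlikely to produce them, since it avoids points that are close to existing seeds. The next theorem shows that this offers no protection.

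**Theorem 6.** *Suppose Lloyd's algorithm has a non-degenerate run of $T$ iterations on $n\ge2$ points in the plane. Then there are $k=\Theta(n\log n)$ and a planar dataset of $m=O(k^{11})$ points, $O(k)$ of them distinct, with $\phi_{\rm opt}=\Theta(m)$ and the following property. Let each $p_a$ be any distribution supported within distance $1$ of $a$. Then Lloyd's algorithm, started from the seeds of $k$-variates++, makes at least $T$ iterations with probability $1-O(1/k)$.*

*This holds whether empty clusters are discarded or re-seeded by $D^2$-sampling.*

(Proof in Appendix A.3.) Together with the Fact, this gives the lower bound.

**Corollary 7.** *For infinitely many $k$, there is a planar dataset of $O(k^{11})$ points on which $k$-means++ followed by Lloyd's algorithm makes $2^{\Omega(k/\log k)}$ iterations with probability $1-O(1/k)$. The same holds for $k$-variates++ with the densities of Theorem 6.*

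The total variance of these densities can be as large as $m=\Theta(\phi_{\rm opt})$. Up to a constant, this is the level at which the variance term starts to dominate the guarantee of Nock et al. (2016).

Arthur and Vassilvitskii (2006) were the first to convert adversarial seeds into random ones, for uniform seeding and with extra dimensions (Table 1, row I). Our construction stays in the plane. It shrinks the hard instance so that the instance receives *no seed at all*, and surrounds it with many copies of a five-point gadget. With constant probability, a gadget is seeded in such a way that one of its centers loses all of its points in the second iteration. These freed centers enter the hard instance, and two iterations later they occupy the prescribed positions.

## 4 Direct computation of a stable clustering

In Lemma 4, the noise serves to extract a definite gain from one witness. The same gain is available by moving the witness alone and updating the two centroids, as in Hartigan's method (see Telgarsky and Vattani, 2010).

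> **Algorithm 2**
>
> **Input:** data $\mathcal A$, integer $k$, clustering $\mathcal P=\mathcal P_0$.
>
> **while** $\mathcal P$ is not stable:
>
> - Step 1: **if** $\mathcal P$ has $k$ clusters, take a witness $(a,i,j)$. If $\|c_i-c_j\|^2>2\phi(\mathcal P)/m^2$, move $a$ to $P_j$. Otherwise merge $P_i$ and $P_j$.
> - Step 2: **if** $\mathcal P$ now has fewer than $k$ clusters, take a point farthest from its own centroid and make it a new cluster.
>
> **Output:** $\mathcal P$.

**Theorem 8.** *Every iteration of Algorithm 2 decreases the potential, and the algorithm stops after at most $(m^3/2)\ln(\phi(\mathcal P_0)/\phi_{\rm opt})$ iterations. In particular, given any clustering, a stable clustering of no larger potential can be computed in strongly polynomial time, with $O(m^3\log m)$ iterations.*

(Proof in Appendix A.4.) So the conjecture of Roughgarden and Wang (2016) fails for explicitly listed points, unless PLS = FP. Moreover, every polynomial-time approximation algorithm for $k$-means can be made to return a strict local minimum at no loss in its ratio. The number of iterations is free of $d$, and only inner products are used, so the result also applies to kernel $k$-means.

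Har-Peled and Sadri (2005) analysed single-point moves without merging, and their bound is polynomial in $\Delta$ (Table 1, row a). The idea of merging and splitting when a local move would gain too little is used by Mosenzon and Vakilian (2024), for an approximate stability notion based on average distances. Here it gives exact stability, because moving a witness gains a definite amount even if the witness lies on a bisector.

Full convergence of Hartigan's method is a harder goal. It can take exponentially many moves on the line (Manthey and van Rhijn, 2024), and finding its local optima is PLS-hard already for $k=2$ (Manthey et al., 2024).

## 5 Discussion and Conclusion

Noise on the centers can stand in for noise on the data, in the following sense. If it is applied to the seeds only, every non-degenerate planar run of Lloyd's algorithm can still occur. If it is applied throughout, together with the re-seeding of redundant centers, it gives exact convergence in polynomial time on all inputs.

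Three questions remain. We do not know whether the exponent $3$ is optimal, or whether Step 2.2 can be removed by a suitable choice of noise. Our upper bounds also count points with their multiplicities, so they do not cover weights written in binary.

The squared Euclidean distance is not the only distortion of interest, since Lloyd's algorithm applies to every Bregman divergence (Banerjee et al., 2005). Appendix A.5 extends the iteration bound of Theorem 8 to the Kullback–Leibler divergence, without assuming that the divergence is comparable to a squared norm on the data.

## Appendix — Table of contents

- A.1 Proofs of Lemma 4 and Theorem 3
- A.2 Proof of Lemma 5
- A.3 Proof of Theorem 6
- A.4 Proof of Theorem 8
- A.5 Extension to the Kullback–Leibler divergence

## Appendix on Proofs

### A.1 Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4.* Write $\tilde c_l=c_l+\sigma\xi_l$. Since $\mathbb E\xi=0$, every point $b$ satisfies
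$$\mathbb E\|b-\tilde c_l\|^2=\|b-c_l\|^2+\sigma^2.$$
We serve every point other than $a$ by the perturbed centroid of its own cluster. This adds $\sigma^2$ to its expected cost.

For the witness, let $r=\|a-c_i\|$, $X=\|a-\tilde c_i\|^2$ and $Y=\|a-\tilde c_j\|^2$. Its cost is at most
$$\min(X,Y)=\frac{X+Y}2-\frac{|X-Y|}2,$$
and $\mathbb E[X+Y]/2\le r^2+\sigma^2$. Write $X-Y=U-V$, where
$$U=r^2+\sigma^2\|\xi_i\|^2-Y,\qquad V=2\sigma\langle a-c_i,\xi_i\rangle.$$
Replacing $\xi_i$ by $-\xi_i$ preserves the joint law of the noise, fixes $U$, and changes the sign of $V$. Hence
$$\mathbb E|X-Y|=\tfrac12\,\mathbb E\big[|U-V|+|U+V|\big]\ge\mathbb E|V|\ge2\kappa\sigma r.$$
The expected cost of $a$ is therefore at most $r^2+\sigma^2-\kappa\sigma r$. Summing over all points proves the lemma. ∎

*Proof of Theorem 3.* Let $\varepsilon=\kappa^2/(16m^3)$. Consider an iteration that starts from an unstable clustering of potential $\phi$ and ends with potential $\phi'$. We claim that
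$$\mathbb E[\phi']\le(1-\varepsilon)\phi.\tag{3}$$

*Case 1: Step 2.3 re-seeds.* Let $\psi=\phi(\mathcal A;\mathcal C)$ after Step 2.2. If a centroid was removed, its cluster has at most $m/2$ points, and a remaining centroid lies within $\delta$ of it. So by (1), whether or not a centroid was removed,
$$\psi\le\phi+\frac m2\,\delta^2=\Big(1+\frac1{2m}\Big)\phi.$$
The first point drawn by $D^2$-sampling has its own cost reduced to zero. By Cauchy–Schwarz, the expected saving is at least $\sum_aD(a)^2/\psi\ge\psi/m$. Further centers and Step 2.4 do not increase the potential. Thus
$$\mathbb E[\phi']\le\Big(1-\frac1m\Big)\Big(1+\frac1{2m}\Big)\phi\le\Big(1-\frac1{2m}\Big)\phi\le(1-\varepsilon)\phi.$$

*Case 2: Step 2.3 adds noise.* There are $k$ clusters, so there is a witness $(a,i,j)$. All centroids are more than $\delta$ apart, so $\|a-c_i\|\ge\delta/2$ by (2). Lemma 4 gives
$$\mathbb E[\phi']\le\phi+m\sigma^2-\frac{\kappa\sigma\delta}2=\phi-\frac{\kappa^2\delta^2}{16m}=(1-\varepsilon)\phi.$$
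This proves (3).

Let $\phi_t$ be the potential after $\min(t,T)$ iterations. By (3) and Jensen's inequality,
$$\mathbb E\ln\phi_{t+1}\le\mathbb E\ln\phi_t-\varepsilon\Pr[T>t].$$
We sum over $t$ and use $\phi_t\ge\phi_{\rm opt}$. This gives $\varepsilon\,\mathbb E[T]\le\mathbb E\ln(\phi_0/\phi_{\rm opt})\le\ln\alpha$. In particular $T$ is almost surely finite, and the output is stable by the stopping rule.

Induction on (3) gives $\mathbb E[\phi_t\mathbf 1_{T\ge t}]\le(1-\varepsilon)^t\,\mathbb E[\phi_0]$. The left side is at least $\phi_{\rm opt}\Pr[T\ge t]$, which proves the tail bound. Finally, $\mathbb E[\phi_t]\le\mathbb E[\phi_0]$ for all $t$, so Fatou's lemma bounds the expected potential of the output by $\alpha\,\phi_{\rm opt}$. ∎

### A.2 Proof of Lemma 5

We use symmetric copies of a hard instance, in the spirit of the low-spread constructions of Arthur and Vassilvitskii (2006) and Vattani (2011). Here the copies are arranged to keep the *centroids* apart.

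Take the run given by the Fact, on $n$ points $\mathcal A_0$ with $k_0\le n$ clusters, scaled into a disc of radius $1/10$. Colour the edges of the complete bipartite graph $K_{k_0,k_0}$ with $k_0$ colours, so that each vertex meets each colour once. Give the vertices $v$ orthonormal vectors $e_v$, and take the points $(x,e_v)$ for all $x\in\mathcal A_0$ and all $v$.

A clustering $Q_1,\dots,Q_{k_0}$ of $\mathcal A_0$ lifts to a clustering of these points: an edge $uv$ of colour $i$ gives the cluster $Q_i\times\{e_u,e_v\}$. Its centroid is $(c(Q_i),(e_u+e_v)/2)$. The squared distance from $(x,e_w)$ to this centroid is $\|x-c(Q_i)\|^2+1/2$ if $w\in\{u,v\}$, and at least $3/2$ otherwise. So $(x,e_w)$ chooses among the edges at $w$ exactly as $x$ chooses among the $Q_i$. Lloyd's iterations therefore commute with the lift.

Let $k=k_0^2+1$. Add $m'=2k_0n+2k$ further orthonormal points, translated far away, and let them form one more cluster. Let $\mathcal P_0$ consist of this cluster and the lift of the first clustering of the run. The total number of points is $m\le2m'=O(n^2)$.

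Every point costs at most $1$, so the potential is always at most $m$. A cluster of $s$ orthonormal points costs $s-1$, so $\phi_{\rm opt}\ge m'-k\ge m/4$. Hence $\phi(\mathcal P_0)\le4\phi_{\rm opt}$.

Throughout the run, distinct centroids are at squared distance at least $1/2$, while $\delta^2\le1/m<1/2$. No cluster becomes empty. So Algorithm 1 with $\sigma=0$ follows the lifted run, which has $2^{\Omega(n)}=2^{\Omega(\sqrt m)}$ iterations. ∎

### A.3 Proof of Theorem 6

Let the given run have data $\mathcal A_0$ and initial centers $c_i=(x_i,y_i)$ for $1\le i\le k_0$. Since no cluster is empty, $k_0\le n$. Empty clusters are discarded until the last step of the proof.

We use the following observation twice.

**Isolation.** Suppose the data are divided into groups, and the distance between the convex hulls of any two groups exceeds the diameter of every group. If every cluster lies inside one group, then Lloyd's algorithm acts on each group separately from then on. Indeed, each point is closer to every centroid of its own group than to any other centroid.

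#### The core

We first replace the initial centers by an initial partition of a simple shape.

Let $H=10(n+1)\ge30$. Move the $c_i$ slightly so that the $x_i$ are distinct and differ from all abscissae in $\mathcal A_0$. There are no ties, so the run is unchanged. Then scale and translate so that $\mathcal A_0$ and the $c_i$ lie in the unit disc around $(0,H)$. Choose $\zeta\in(0,1)$ so that the intervals $[x_i-\zeta,x_i+\zeta]$ are disjoint and contain no abscissa of $\mathcal A_0$.

The *core* $Y$ consists of $\mathcal A_0$ and the following points.

- The *floor*: the points $(x_i-\zeta,0)$, $(x_i,0)$, $(x_i+\zeta,0)$ for each $i$, and the point $(4,0)$.
- The *ceiling*: the points $(x_i,2y_i)$, and three copies of $(4,2H)$.
- The *counterweight* $(0,H')$, with $H'$ so large that the centroid of all non-floor points has height at least $10H$.

Let $K=3k_0+1$, and let $z_1<\dots<z_K$ be the abscissae of the floor. Put $Y_i=\{(z_i,0)\}$ for $1\le i\le K$, and let $Y_0$ be the rest of the core. Then $|Y|=O(n)$, all abscissae lie in $[-2,4]$, and all points of $Y_0$ have height at least $29$.

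**Lemma 9.** *Start Lloyd's algorithm on $Y$ from the partition $Y_0,\dots,Y_K$. From its second assignment on, it performs the given run on $\mathcal A_0$.*

*Proof.* In the first assignment, the centers are the floor points and $c(Y_0)$. The counterweight goes to $c(Y_0)$. Every other point has height at most $2H+2$, so it goes to the floor point of nearest abscissa. Besides the counterweight, the new clusters are:

- $\{(x_i,0),(x_i,2y_i)\}$, whose centroid is exactly $c_i$;
- $(4,0)$ with the three copies of $(4,2H)$, whose centroid is $(4,3H/2)$;
- a point $(x_i\pm\zeta,0)$ with at most $n$ points of $\mathcal A_0$. We call these centroids *low*. Their height is at most $n(H+1)/(n+1)\le H-9$.

Consider the second assignment. A point of $\mathcal A_0$ is within $2$ of every $c_i$ and at least $8$ from every other center, so it goes to its nearest $c_i$. A floor point is within $H-3$ of every low center and at least $H-1$ from all other centers. A ceiling point is within $H/2+7$ of $(4,3H/2)$ and at least $H-3>H/2+7$ from all other centers. The counterweight stays alone.

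Each cluster now lies in one of four groups: $\mathcal A_0$, the floor, the ceiling and the counterweight. These have diameter at most $7$, and their hulls are at least $H-3$ apart. Isolation completes the proof. ∎

#### Directions

Next we show how distant centers can cut the core into $Y_0,\dots,Y_K$, even if only some of these centers are present.

Let $M$ be an even integer with $M\ge C\log n$, and put $N=(K+1)M$. Here $C$ is a large absolute constant. We choose $M$ so that $N=\Theta(n\log n)$ and $N\ge|Y|$. We define $N$ pairs $(u_j,\beta_j)$, each a unit vector and a number, in $K+1$ *teams* of size $M$.

Cut $[-1/2,1/2]$ into equal consecutive intervals $I_1,\dots,I_K$. Let $g$ be the continuous function with $g(0)=0$ and slope $z_i$ on $I_i$. It is convex, and $|g|\le2$.

- For $1\le i\le K$, cut $I_i$ into $M$ equal pieces. The midpoint $s$ of each piece gives a member of team $i$, with $u=(s,-\sqrt{1-s^2})$ and $\beta=g(s)$.
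- Cut $[1/4,1/2]$ into $M$ equal pieces. The midpoint $s$ of each piece gives a member of team $0$, with $u=(s,\sqrt{1-s^2})$ and $\beta=10$.

Distinct vectors $u_j$ are at least $1/N$ apart. Define the *score* of $j$ at $y$ as $q_j(y)=\beta_j-\langle y,u_j\rangle$.

**Lemma 10.** *For $y\in Y_i$, every member of team $i$ has a strictly smaller score than every member of any other team. All points of $Y_0$ rank the members of team $0$ in the same strict order.*

*Proof.* Let $y=(z_i,0)$. On teams $1,\dots,K$ the score is $g(s)-z_is$. This convex function of $s$ attains its minimum exactly on $I_i$, and the minimum is at most its value $0$ at $s=0$. On team $0$ the score is at least $8$.

Let $y=(x,h)\in Y_0$, so that $|x|\le4$ and $h\ge29$. Then $h\sqrt{1-s^2}\ge25$. The score is at most $10+2-25<0$ on team $0$, and at least $-2-2+25>0$ on the other teams. On team $0$, its derivative in $s$ is $-x+hs/\sqrt{1-s^2}\ge-4+29/4>0$. So every such $y$ prefers smaller $s$. ∎

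#### The dataset

Set
$$L=N^4,\qquad w=N^7,\qquad W=N^{10},\qquad k=\tfrac32N+1.$$
Let $\eta>0$ be sufficiently small; it is chosen last. The dataset has the following groups.

- **The core** $\eta Y$, near the origin.
- **$N$ launchers.** Launcher $j$ has *foot* $f_j=(L+\eta\beta_j)u_j$. Its points are $f_j+t\,u_j^\perp$ for $t=-13,-10,10,13,33$, with multiplicities $W,W,W,9W,W$. Here $u_j^\perp$ is a unit vector orthogonal to $u_j$. The foot is not a data point.
- **The holder.** It has $w$ copies of the *inner* point $(L-3,0)$ and $w/N$ copies of the *outer* point $(L-3+10N,0)$.

Every group has diameter at most $10N$, and the hulls of different groups are at least $N^3/2$ apart. There are $O(N)$ distinct points, and $m=\Theta(N^{11})$.

A center is at distance less than $3/2$ from at most one of the $5N$ launcher locations. Hence
$$\text{for any }k\text{ or fewer centers, the launchers have potential }\Omega(NW)=\Omega(N^{11}).\tag{4}$$
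One center in each group gives potential $O(N^{11})$. So $\phi_{\rm opt}=\Theta(m)$.

#### The seeding

Call a launcher *armed* if it contains exactly three reference points, at $t=-13$, $-10$ and $33$.

**Lemma 11.** *With probability $1-O(1/N)$, all of the following hold.*

1. *The core contains no reference point. The holder contains exactly one, at its inner point.*
2. *Every launcher contains a reference point.*
3. *Every team has an armed launcher.*

*Proof.* The *mass* of a set is the sum of $D(a)$ over its points. Once a launcher or the holder has a seed, the core has mass $O(NL^2)=O(N^9)$. A holder seeded at its inner point has mass $O(wN)=O(N^8)$. A seeded launcher has mass at most $\Lambda W$, where $\Lambda=13\cdot47^2$.

*The first $N+1$ draws.* Call one of these draws bad if it lands in the core, in a group that is already seeded, or at the outer point of the holder. The first draw is uniform, so it is bad with probability $O(N^{-2})$.

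Suppose no draw has been bad so far. Then the holder or some launcher is unseeded, and that group has mass $\Omega(wN^6)=\Omega(N^{13})$. The core and the seeded groups have total mass $O(N^{11})$. So the next draw lands in one of them with probability $O(N^{-2})$.

On an unseeded launcher or holder, $D$ varies by a factor $1+O(N^{-2})$. Condition on the past and on the group that is hit. A first draw in the holder is then at the outer point with probability $O(1/N)$. A first draw in a launcher is at $t=-10$ with probability at least $1/14$. Both statements also hold for the uniform draw.

So with probability $1-O(1/N)$ no draw is bad, and the holder and every launcher have exactly one seed.

*The last $N/2$ draws.* By (4), each of these lands outside the launchers with probability $O(N^{-2})$. Up to an event of probability $O(1/N)$, we may therefore couple them with draws restricted to the launchers. This proves items 1 and 2.

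On a seeded launcher, $D$ depends only on that launcher's own seeds. The restricted draws can thus be generated by independent continuous-time processes, one for each launcher, in which the point $a$ is drawn at rate $D(a)/W$. We let these processes run forever, and take the draws made up to the time $\tau$ of the $(N/2)$-th draw.

The rate of a launcher is at most $\Lambda$, and it is at least $1$ while the launcher has a single seed. Before time $\tau$, the total rate therefore lies between $N/2$ and $\Lambda N$. Put $t_0=1/(4\Lambda)$. By concentration of sums of independent exponential variables, $t_0\le\tau\le2$ with probability $1-e^{-\Omega(N)}$.

Call a launcher *lucky* if its first reference point is at $-10$, its next two are at $-13$ and $33$, in this order and before time $t_0$, and it has no further draw up to time $2$. A lucky launcher is armed whenever $t_0\le\tau\le2$. Each of the two required draws has rate at least $4$. So, given a first reference point at $-10$, a launcher is lucky with probability at least $\gamma=8t_0^2e^{-2\Lambda}$, independently of the other launchers.

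Each first reference point is at $-10$ with conditional probability at least $1/14$. Hence the probability that no early draw is bad and a given team has no lucky launcher is at most $(1-\gamma/14)^M$. For $C$ large, the sum of these probabilities over the $K+1$ teams is $O(1/N)$. This proves item 3. ∎

#### The first two assignments

Assume the three conclusions of Lemma 11. Below, $o(1)$ refers to $\eta\to0$ with everything else fixed.

*First assignment.* The points of each launcher go to its own seeds, and the points of the holder go to the holder's seed. The holder's seed has norm at most $L-2$, and every other seed has norm at least $L-1-o(1)$. So the whole core joins the holder.

The mean of the holder has norm $L-3+10N/(N+1)$, which lies in $[L+2,L+7]$. Adding the core moves it by $O(NL/w)\le1$. The centroid of this cluster therefore has norm at least $L+1$.

Voronoi cells are convex, so each launcher is cut into blocks of consecutive locations. The block $\{-10,10\}$ has its centroid at the foot, $t=0$. Every other block has its centroid at $|t|>4$. This is clear if all locations of the block have the same sign. The remaining five blocks have centroids
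$$-\frac{13}3,\qquad\frac{117}{11},\qquad\frac{104}{12},\qquad\frac{150}{12},\qquad\frac{137}{13}.$$
Call the centroid of a block $\{-10,10\}$ a *free center*.

An armed launcher produces a free center. Indeed, the location $10$ is within $21$ of the seed for $-10$ and at least $22$ from the other seeds. The location $13$ is within $21$ of the seed for $33$ and at least $22$ from the other seeds. The three reference locations go to their own seeds. So every team has a free center.

*Second assignment.* A free center receives no point of its launcher. To see this, note that the block to its left is $\{-13\}$, and the block to its right is $\{13\}$ or $\{13,33\}$, with centroid $13$ or $15$. Each of the five locations is strictly closer to one of these two centroids than to $0$. The points of every launcher, and of the holder, go to centers coming from their own group.

Now take a core point $\eta y$. Its squared distance to a free center $f_j$ is
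$$\|\eta y-f_j\|^2=L^2+2\eta L\,q_j(y)+O(\eta^2).$$
Its squared distance to any other center is at least $L^2+16-o(1)$. For small $\eta$, Lemma 10 shows that each set $\eta Y_i$ goes entirely to one free center of team $i$. Only finitely many strict inequalities are involved, so the choice of $\eta$ does not depend on the densities or on the seeds.

After this assignment, every cluster lies in one group, and the core is partitioned into $\eta Y_0,\dots,\eta Y_K$. By Isolation and Lemma 9, the algorithm goes on to perform the given run on $\eta\mathcal A_0$. It therefore makes at least $T$ iterations.

#### Re-seeding

Suppose now that, after each computation of centroids, the centers are completed to $k$ by $D^2$-sampling.

After the first assignment, the core and the holder have mass $O(N^9)$. By (4), all of the at most $k$ new centers fall in launchers with probability $1-O(1/N)$. They lie at $|t|\ge10$, so the analysis of the second assignment is unchanged.

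From the second assignment on, the core has centroids of its own, and its mass is $O(\eta^2)$. There are at most $k(T+3)$ draws before the given run is complete. By (4), for small $\eta$ the probability that any of them falls in the core is at most $1/N$. New centers in the other groups do not affect the core. This completes the proof of Theorem 6. ∎

### A.4 Proof of Theorem 8

Consider an iteration that starts with potential $\phi$. Let $n_i=|P_i|$ and $n_j=|P_j|$.

*A move.* Let $r=\|a-c_i\|$. By (2), $r>0$, so $n_i\ge2$ and no cluster becomes empty. By (1), removing $a$ from $P_i$ saves $r^2n_i/(n_i-1)$. Adding it to $P_j$ costs $\|a-c_j\|^2n_j/(n_j+1)\le r^2n_j/(n_j+1)$. The net saving is at least
$$r^2\Big(\frac1{n_i-1}+\frac1{n_j+1}\Big)\ge\frac{4r^2}m\ge\frac{\|c_i-c_j\|^2}m>\frac{2\phi}{m^3}.$$

*A split, possibly after a merge.* By (1), a merge costs
$$\frac{n_in_j}{n_i+n_j}\,\|c_i-c_j\|^2\le\frac m4\cdot\frac{2\phi}{m^2}=\frac\phi{2m}.$$
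The point chosen in Step 2 carries at least a fraction $1/m$ of the current potential. This potential is positive, so the point is not alone in its cluster. Splitting it off saves at least its own cost. The new potential is at most
$$\Big(1-\frac1m\Big)\Big(1+\frac1{2m}\Big)\phi\le\Big(1-\frac1{2m}\Big)\phi.$$

Since $m\ge2$, every iteration multiplies the potential by at most $1-2/m^3$. The potential never falls below $\phi_{\rm opt}$, which gives the bound on the number of iterations.

For the last claim, choose $k$ data points by farthest-first traversal (Gonzalez, 1985), and let $\rho$ be the largest distance from a data point to these centers. Their potential is at most $m\rho^2$. There are $k+1$ data points at mutual distance at least $\rho$, and two of them share an optimal center, so $\phi_{\rm opt}\ge\rho^2/2$.

Start from the better of this clustering and the given one. Then $\phi(\mathcal P_0)\le2m\,\phi_{\rm opt}$, so there are at most $(m^3/2)\ln(2m)$ iterations. Each uses $O(mkd)$ arithmetic operations and comparisons. All numbers are computed afresh from averages of input points, so their size stays polynomial in the size of the input. ∎

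### A.5 Extension to the Kullback–Leibler divergence

For $x,y\in(0,\infty)^d$, let
$$\mathrm{KL}(x\|y)=\sum_l\Big(x_l\ln\frac{x_l}{y_l}-x_l+y_l\Big),\qquad h(x,y)=\sum_l\big(\sqrt{x_l}-\sqrt{y_l}\big)^2.$$
Define potentials, stability, witnesses and farthest points with $\mathrm{KL}(a\|c)$ in place of $\|a-c\|^2$.

**Theorem 12.** *Let $\mathcal A\subset(0,\infty)^d$. In Step 1 of Algorithm 2, move $a$ if $h(c_i,c_j)>\phi(\mathcal P)/(4m^2)$, and merge otherwise. The algorithm reaches a stable clustering after at most $48m^3\ln(\phi(\mathcal P_0)/\phi_{\rm opt})$ iterations.*

*Proof.* Identity (1) holds with last term $|P|\cdot\mathrm{KL}(c(P)\|x)$ (Banerjee et al., 2005). Applying $\ln t\le t-1$ to $t=\sqrt{y_l/x_l}$ and to $t=x_l/y_l$ gives
$$h(x,y)\le\mathrm{KL}(x\|y)\le\sum_l\frac{(x_l-y_l)^2}{y_l}.$$

Let $\bar c$ be the centroid of $P_i\cup P_j$. A merge costs
$$n_i\,\mathrm{KL}(c_i\|\bar c)+n_j\,\mathrm{KL}(c_j\|\bar c)\le\sum_l\frac{n_in_j(c_{il}-c_{jl})^2}{n_ic_{il}+n_jc_{jl}}\le m\sum_l\frac{(c_{il}-c_{jl})^2}{c_{il}+c_{jl}}\le2m\,h(c_i,c_j)\le\frac\phi{2m}.$$
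So an iteration with a split multiplies the potential by at most $1-1/(2m)$, as in A.4.

Consider a move. Here $n_i\ge2$, since otherwise $a=c_i$ and the witness condition would force $c_j=c_i$. Reassigning $a$ with the centers held fixed does not increase the potential.

Take either of the two clusters involved, with old centroid $c$, new centroid $c'$ and new size $n'$. Updating its center saves $n'\,\mathrm{KL}(c'\|c)$. In each coordinate, $|c'_l-c_l|=|a_l-c_l|/n'$ and $c'_l\le2c_l+a_l$. The latter gives $(\sqrt{c'_l}+\sqrt{c_l})^2\le6(\sqrt{a_l}+\sqrt{c_l})^2$. Hence
$$n'\,\mathrm{KL}(c'\|c)\ge n'\sum_l\frac{(c'_l-c_l)^2}{(\sqrt{c'_l}+\sqrt{c_l})^2}\ge\frac{h(a,c)}{6m}.$$
Since $\sqrt h$ is a metric, $h(a,c_i)+h(a,c_j)\ge h(c_i,c_j)/2$. The move therefore saves at least $h(c_i,c_j)/(12m)>\phi/(48m^3)$.

Every iteration thus multiplies the potential by at most $1-1/(48m^3)$, and the bound follows. ∎
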